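# Proving decision tree bias towards the minority class by counting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Phelps et al. (2025) derived the expected prevalence estimate of a decision tree that is fit to purity on one selected predictor when the labels are unrelated to the predictors. Their formula shows how such a tree can favour the minority class. We prove their theorem in full by a simpler argument: the prediction at a new point is distributed as a uniformly chosen entry of a two-row array of training labels, so it suffices to count the 1s in that array. The proof uses two elementary symmetries and needs no results about spacings or order statistics. Their theorem for a single positive observation follows without calculus.

## 1. Introduction

In problems such as disease screening and wildfire prediction, the outcome of interest is rare, and it matters whether a model predicts it too often or too seldom. Decision trees have long been thought to predict it too seldom (e.g., Japkowicz and Stephen, 2002). However, the simulations of Phelps et al. (2024) showed that the opposite can happen when trees are fit to purity, meaning that each leaf contains only one class.

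Phelps et al. (2025) gave a theoretical explanation. They studied a tree that selects one of several uninformative predictors and makes all of its splits on that predictor. Their main result (their Theorem 2) expresses the bias exactly in terms of how often the smallest and largest values of the selected predictor belong to positive cases. Their Theorem 1 evaluates this expression when there is one positive case.

Here, we give a simpler proof of both results. Rather than measuring the region on which the tree predicts a positive case, we draw one more point and ask whose label it receives. We first review the existing proof and the ideas that we borrow. We then illustrate the argument in a special case, prove the general theorem, and discuss what the simplification provides.

## 2. Literature review

Two papers are especially close to our work. The first is Phelps et al. (2025), which contains the only proof of the theorem that we know of. After rescaling the predictors, that proof introduces the $n+1$ spacings determined by the sorted values of the selected predictor. It writes the length of the positive region as a sum of fractions of these spacings, treating interior and extreme observations separately, and then uses the fact that a uniform spacing has mean $\frac{1}{n+1}$.

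The last step needs a further fact, which is used there without comment. Both the predictor and the spacings that enter the sum are selected using the data, so the spacings must keep their means after conditioning on that selection. This holds because the tree selects using ranks, and the ranks of an independent and identically distributed continuous sample are independent of its order statistics. A complete version of that proof therefore rests on the length formula and two results about order statistics. For one positive case, the strict inequality is obtained by a separate calculation for two predictors, followed by differentiation with respect to the number of predictors.

The second paper is Galili and Meilijson (2016), who studied where a threshold should be placed between two consecutive observations. They noted that the midpoint is the average of two one-sided rules, each of which is invariant under increasing transformations of the predictor. Their theory concerns a single threshold with a deterministic outcome, but the two rows of our array correspond to their two one-sided rules.

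Our remaining ideas are classical. Viewing a tree as a nearest neighbour method is standard (e.g., Chen and Shah, 2018). The rank of a new observation is uniform and independent of the ordering of the earlier observations, a fact familiar from the theory of records (Rényi, 1962). Adding a test point in order to exploit such symmetry is also the basis of conformal prediction (Vovk et al., 2005). We justify what we need within the proof.

## 3. Computing the bias by counting labels

We consider datasets of $n$ instances with $m$ predictors. All $nm$ predictor values are independent, and those of predictor $j$ follow a $\text{Unif}(0,u_j)$ distribution with $u_j>0$. Independently of these values, $k$ instances are chosen uniformly at random to have label 1, and the rest have label 0. We ignore events of probability zero, such as tied values.

The prevalence estimate, $P_E$, of a fitted tree is the probability that it predicts 1 at a new draw of the predictors. When $k<\frac n2$, the tree is biased towards the minority class if $\mathbb{E}[P_E]>\frac kn$.

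### 3.1 Assumptions about the tree

As in Phelps et al. (2025), the tree chooses a predictor at its first split and uses only that predictor until every leaf is pure. Each threshold is the midpoint of two consecutive observed values. We write $y_1,\ldots,y_n$ for the labels in increasing order of the chosen predictor. The number of positive cases at its two extremes is then $E_{\text{sel}}=y_1+y_n$.

We call the following information the *pattern*: the labels, the ordering of the instances along each of the $m$ predictors, and the algorithm's random seed, which is independent of the data. The choice of predictor is taken to depend only on the pattern. This is true of the standard algorithm (Breiman et al., 1984), because Gini impurity and entropy are computed from class counts and ties are broken in a fixed order or at random. The original theorem implicitly uses the same convention and can fail without it (see Appendix 1).

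### 3.2 A special case: One positive observation among three

The idea can be seen with $n=3$. A new point can take any of four positions relative to the training instances, and it copies the label of either its left or its right neighbour. In the first and last positions, it copies its only neighbour.

If the sorted labels are $010$, then copying from the left gives the four predictions $0010$, and copying from the right gives $0100$. Two of these eight predictions are positive. If the sorted labels are $100$, the two lists are $1100$ and $1000$, and three of the eight are positive. We will see that the eight possibilities are equally likely, no matter which pattern led the tree to choose this predictor. The conditional expected prevalence estimates are therefore $\frac28$ and $\frac38$, which lie on opposite sides of the true prevalence, $\frac13$.

### 3.3 The general case: Any number of positive observations

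The following is Theorem 2 of Phelps et al. (2025), who stated it for $n>2$, $m\ge2$, and $1\le k<\frac n2$.

**Theorem 1** *For the data generating process and tree described above, with $m\geq1$ and $1\le k<n$,*

$$
\mathbb{E}[P_E]=\frac{k}{n+1}+\frac{\mathbb{E}[E_{\text{sel}}]}{2(n+1)}. \tag{1}
$$

*Thus, $\mathbb{E}[P_E]>\frac kn$ if and only if $\mathbb{E}[E_{\text{sel}}]>\frac{2k}{n}$. In particular, this holds when $\mathbb{P}(E_{\text{sel}}\ge1)>\frac{2k}{n}$.*

**Proof:** Draw one new point, independently of everything else, so that $\mathbb{E}[P_E]$ is the probability that the tree labels it 1. Along the chosen predictor, no threshold separates this point from its nearest training instance, so by purity it receives that instance's label. A uniform point lying between two given instances is equally likely to be nearer to either one. We may therefore let an independent fair coin decide which neighbour is copied, with a point that has only one neighbour always copying it. The prediction is then read from the following array:

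$$
\begin{array}{l|cccccc}
\text{Rank of the new point} & 1 & 2 & 3 & \cdots & n & n+1\\ \hline
\text{Coin says left} & y_1 & y_1 & y_2 & \cdots & y_{n-1} & y_n\\
\text{Coin says right} & y_1 & y_2 & y_3 & \cdots & y_n & y_n
\end{array} \tag{2}
$$

Condition on the pattern, which fixes the chosen predictor and the array. Before conditioning, all orderings of the $n+1$ points are equally likely, independently across predictors and independently of the labels and seed. A given ordering of the training instances extends to exactly one such ordering for each rank of the new point, so this rank remains uniform. Hence, the $2(n+1)$ entries of (2) are equally likely.

The array contains two copies of each label, plus one extra copy each of $y_1$ and $y_n$. Exactly $2k+E_{\text{sel}}$ of its entries therefore equal 1, and averaging over patterns gives (1). The remaining claims follow because (1) rearranges to $\mathbb{E}[P_E]-\frac kn=\frac{1}{2(n+1)}\left(\mathbb{E}[E_{\text{sel}}]-\frac{2k}{n}\right)$ and because $\mathbb{E}[E_{\text{sel}}]\ge\mathbb{P}(E_{\text{sel}}\ge1)$. □

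Theorem 1 of Phelps et al. (2025) is an immediate consequence.

**Corollary 1** *Suppose that $k=1$, $n>2$, and $m\ge2$. Suppose also that the first split separates the classes perfectly whenever this is possible, as it does under Gini impurity or entropy. Then*

$$
\mathbb{E}[P_E]=\frac{1}{2(n+1)}\left[3-\left(\frac{n-2}{n}\right)^m\right]>\frac1n .
$$

**Proof:** A predictor admits a perfect split exactly when the positive case is at one of its extremes. This happens with probability $\frac2n$, independently for each predictor. Thus, $\mathbb{E}[E_{\text{sel}}]=1-\left(\frac{n-2}{n}\right)^m>1-\frac{n-2}{n}=\frac2n$, and Theorem 1 gives both claims. □

We also recover the result in Appendix 1 of that paper. When $m=1$, each of $y_1$ and $y_n$ has mean $\frac kn$, so $\mathbb{E}[E_{\text{sel}}]=\frac{2k}{n}$ and the tree is unbiased.

## 4. Discussion

The mechanism behind the bias, namely the extra weight given to extreme observations, is due to Phelps et al. (2025). The two proofs are related in that each entry of (2) corresponds to half of one of their spacings. Ours is simpler because it never needs the size of a spacing. The rescaling, the length formula, the mean of a uniform spacing, and the independence of ranks and order statistics are replaced by a coin toss and the insertion of one item into a random ordering. The same insertion step accounts for the tree's data-dependent choice of predictor.

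The proof also shows that uniformity of the predictors serves only to make the coin fair. Consider instead a tree that places each threshold at the lower of two consecutive values and sends values at or below the threshold to the left, as several implementations do (Galili and Meilijson, 2016). Its prediction is always read from the second row of (2), so no coin is needed. For independent predictors with *any* continuous distributions, we obtain

$$
\mathbb{E}[P_E]=\frac{k+\mathbb{E}[y_n]}{n+1}. \tag{3}
$$

Suppose that this tree uses Gini impurity or entropy and breaks ties between predictors in a fixed order or uniformly at random. Reversing all $m$ orderings then preserves both the distribution of the pattern and the chosen predictor, while exchanging $y_1$ and $y_n$. Thus, $\mathbb{E}[y_n]=\frac12\mathbb{E}[E_{\text{sel}}]$, and (1) holds without transforming the predictors to uniformity.

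Finally, Phelps et al. (2025) found that the condition $\mathbb{P}(E_{\text{sel}}\ge1)>\frac{2k}{n}$ held in every configuration they simulated, which raises the question of whether it can be dropped. It cannot. With $n=5$, $k=2$, and $m=3$, a tree using Gini impurity has a small bias towards the majority class (see Appendix 2).

## 5. Conclusion

We have shown that the main theorem of Phelps et al. (2025) amounts to counting $2k+E_{\text{sel}}$ positive entries among $2(n+1)$ equally likely ones. Like the original theorem, our result concerns trees restricted to one selected predictor. Their simulations indicate a considerably larger bias for unrestricted trees, and it would be worthwhile to investigate whether inserting a new point into the orderings can explain that bias as well.

## Appendix 1

We show that (1) can fail if the choice of predictor uses more than the pattern. Take $n=3$, $k=1$, and $m=2$, and compare two trees that use Gini impurity. When the predictors tie, the first tree chooses predictor 1, while the second chooses whichever predictor gives the larger $P_E$.

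In a tie, either both predictors admit a perfect split or neither does, so the two trees always have the same $E_{\text{sel}}$. However, the second tree's $P_E$ is never smaller than the first tree's. It is strictly larger with positive probability, for example when the positive case is the minimum of both predictors and predictor 2 gives it a larger share of the range. Since the first tree satisfies (1), the second does not.

## Appendix 2

Take $n=5$, $k=2$, and $m=3$, with ties between predictors broken in a fixed order. Minimizing weighted Gini impurity is equivalent to minimizing the sum of $\frac{ab}{a+b}$ over the two child nodes, where $a$ and $b$ are a node's class counts. We call the minimum of this sum over a predictor's four possible splits its *score*. The sorted label sequences of the three predictors are independent and uniform over the ten possibilities in Table A1.

**Table A1** The ten label sequences grouped by score, with the average of $y_1+y_5$ in each group and the probability that the chosen predictor belongs to that group

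| Score | Sequences | Average of $y_1+y_5$ | Probability |
|---|---|---|---|
| $0$ | 11000, 00011 | $1$ | $1-0.8^3=0.488$ |
| $2/3$ | 10100, 00101, 01100, 00110 | $1/2$ | $0.8^3-0.4^3=0.448$ |
| $3/4$ | 10010, 01001, 10001 | $4/3$ | $0.4^3-0.1^3=0.063$ |
| $1$ | 01010 | $0$ | $0.1^3=0.001$ |

Given the three scores, the chosen sequence is uniform within its group. Therefore, $\mathbb{E}[E_{\text{sel}}]=0.488+0.224+0.084=0.796$, which is less than $\frac{2k}{n}=0.8$. By (1), $\mathbb{E}[P_E]=\frac{1199}{3000}<\frac25$.
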